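\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[numbers]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bk}{\bm{k}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
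\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Deterministic Limits for the Maximum Likelihood Estimator and the Projection-Posterior of a Multivariate Monotone Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the maximum likelihood estimator of a coordinatewise nonincreasing density on the unit cube of dimension $d\ge3$, and the projection-posterior obtained by applying the same monotone projection to a Dirichlet process posterior. Suppose that the true density is bounded, depends on only $s<d$ coordinates, and is differentiable with negative partial derivatives in these coordinates at an interior point. For almost every value of the other coordinates, the error of either procedure, multiplied by $n^{1/(d+s)}$, converges in probability to a constant. The constant is determined by a convex variational problem. For $s=d-1$ it is a multiple of a quantile of Student's distribution with $2d-1$ degrees of freedom. For positive, continuously differentiable densities with negative partial derivatives in all coordinates, we find the deterministic limit of the error in any smooth linear functional, multiplied by $n^{1/d}$. Equal-tailed credible intervals consequently have limiting coverage zero, for the density at almost every point of the first kind when $s\ge1$, and for the mean of each coordinate in the second setting. We also obtain the first-order limit of the likelihood ratio statistic under uniformity. All results follow from a variational limit of the empirical process over monotone functions, which is explicit up to a constant factor.
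\vskip 0.3cm
\noindent
{\bf Keywords:} Grenander estimator; Homogenization; Limiting coverage; Lower layers; Multivariate density estimation.
\end{abstract}

\section{Introduction}\label{sec:intro}

The maximum likelihood estimator (MLE) of a decreasing density on an interval \cite{Grenander} needs no tuning and has a detailed limit theory. Its pointwise error has a nondegenerate limit law, at the rate $n^{-1/3}$ where the derivative is negative \cite{PrakasaRao} and at the rate $n^{-1/2}$ where the density is flat \cite{Carolan}. Its linear functionals converge at the parametric rate \cite{KW,Jankowski}. The MLE of a density that decreases in each of $d$ coordinates is also classical \cite{Robertson,Polonik}, but much less is known about its behavior. The minimax $\LL_1$-rate for the model was found in \cite{BD}, and bounds on the Hellinger error of the MLE were given in \cite{GW}. Risk bounds for the analogous least squares estimator were proved in \cite{HWCS}. The pointwise limit theory in several dimensions \cite{HZ} concerns a different estimator, in which the lower and upper sets of the min-max formula are replaced by rectangles \cite{FLN,DZ}. We know of no published pointwise limit theorem for the MLE itself when $d\ge3$.

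The Bayesian literature has developed in the same way. A projection-posterior is obtained by ignoring the shape restriction in the prior and projecting each posterior draw onto the monotone class \cite{LD}. In one dimension, Chakraborty and Ghosal \cite{CG1,CG2} found the limiting coverage of the resulting credible intervals and observed that it exceeds the credibility. Wang and Ghosal \cite{WGdens,WGreg} obtained multivariate counterparts for densities and regression functions, but used rectangular min-max maps in place of the projection. This leaves open what the projection itself does.

In this paper, we show that for $d\ge3$ the projection turns sampling noise into a systematic distortion, and we compute the distortion. A monotone function can fit the data at the scale of the spacing between observations, by an amount that depends on its slopes. We prove that, for a sample from a continuous positive density $g_0$, the gain available near a monotone function $u$ is asymptotically
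\begin{equation}\label{eq:gain}
\kappa\,n^{-1/d}\int g_0^{1-1/d}\,|\partial_1u\cdots\partial_du|^{1/d},
\end{equation}
where $\kappa$ depends only on $d$. This deterministic quantity is of larger order than the fluctuations $n^{-1/2}$. The same statement holds for a Dirichlet process posterior, with a strictly larger constant.

We draw two main conclusions. First, if $g_0$ is bounded, depends on $s<d$ coordinates and has negative partial derivatives in them, then the pointwise errors of the MLE and of the projection-posterior have deterministic limits at the rate $n^{-1/(d+s)}$. For comparison, the rectangular regression estimator has a random limit at the rate $n^{-1/(2+s)}$ \cite{HZ}. Second, if $g_0$ is positive and continuously differentiable with negative partial derivatives in all coordinates, then the errors in smooth linear functionals have deterministic limits at the rate $n^{-1/d}$. Whenever such a limit is nonzero, equal-tailed credible intervals of every level have coverage tending to zero. This happens even for the mean of a coordinate. We do not treat $d=2$, and we do not determine the pointwise limit when $s=d$. The coverage results of \cite{WGdens}, which use a binned prior and rectangular maps, are not affected.

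Several earlier ideas enter the proofs. The order $n^{-1/d}$ of the empirical discrepancy over lower sets belongs to the theory of large classes of sets; see \cite{Wright,Dudley}. The scaling symmetry that fixes the form of \eqref{eq:gain} goes back to Hammersley's work on increasing subsequences \cite{Hammersley}. It leads to related continuum limits for longest chains in \cite{DeZe,CEH}. Variational limits and stationary correctors are standard notions in stochastic homogenization; see, for instance, \cite{DM}.

Section~\ref{sec:setup} describes the projection and the posterior. The limit theorems are in Section~\ref{sec:limits}, and their consequences for coverage and testing are in Section~\ref{sec:coverage}. Section~\ref{sec:proofs} and Appendix~\ref{sec:aux} contain the proofs.

\section{Setup, prior and posterior}\label{sec:setup}

{\it Notations}. Throughout, $d\ge3$ is fixed. Vectors are in bold type, $\be_k$ is the $k$th unit vector, and $\bm1=(1,\ldots,1)$. We write $\bx\preceq\by$ or $\bx\prec\by$ when the weak or strict inequality holds in every coordinate. A function is \emph{monotone} if it is nonincreasing in every coordinate. A \emph{lower set} has a monotone indicator $\Ind_L$, and an \emph{upper set} is the complement of a lower set. A \emph{box} is a product of bounded intervals $(a_k,b_k]$. Lebesgue measure is denoted by $\Leb$ or $|\cdot|$, and $\sigma(u)=\int u\d\sigma$ for a signed measure $\sigma$. Let $[u]_K=(u\wedge K)\vee(-K)$, and let $\cM_K$ be the class of monotone functions with $|u|\le K$ on the box under discussion. The letters $c,C$ denote positive constants that may change between occurrences.

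We use the following elementary facts. Lower sets have null boundaries, monotone functions are continuous almost everywhere, and $\cM_K$ is compact in $\LL_1$. Monotone functions converge locally in measure to a monotone limit if and only if they converge at all its interior continuity points. This equivalence also holds for convergence in probability to a nonrandom limit.

We observe an i.i.d.\ sample $\DD_n=(\bX_1,\ldots,\bX_n)$ from a density $g_0$ on $\Omega=(0,1]^d$. Its empirical measure is $\PP_n$, and $\P_0,\E_0$ refer to its law.

{\it The projection}. Let $\mu$ be a finitely supported measure on a box $B$. Cut each side of $B$ at the coordinates of the atoms. This divides $B$ into cells $Q$. Define $\iota_B\mu$ to be the monotone step function given by the least squares antitonic regression of the numbers $\mu(Q)/|Q|$ with weights $|Q|$. Write $\iota=\iota_\Omega$. Then $\hat g_n=\iota\PP_n$ is the MLE over monotone densities \cite{Robertson,Polonik}. The following properties are standard.

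\begin{lemma}\label{lem:proj}
Let $g=\iota_B\mu$.
\begin{itemize}
\item[{\rm(i)}] $\mu(u)\le\int ug$ for every bounded monotone $u$, and $\mu(u)=\int ug$ whenever $u$ is a function of $g$.
\item[{\rm(ii)}] Let $L$ be a lower set and $U$ an upper set. If $L$ is $\{g>t\}$ or $\{g\ge t\}$, then $\mu(L\cap U)\ge\int_{L\cap U}g$. If $U$ is $\{g<t\}$ or $\{g\le t\}$, then $\mu(L\cap U)\le\int_{L\cap U}g$.
\item[{\rm(iii)}] The map $\iota_B$ is positively homogeneous and order preserving, and $\|\iota_B\mu-\iota_B\mu'\|_1\le|\mu-\mu'|(B)$.
\end{itemize}
\end{lemma}

By (iii), taking increasing limits extends $\iota$ to finite measures with countably many atoms. The extension satisfies (iii) and maps probability measures to monotone densities.

{\it Prior and posterior}. We give the distribution $G$ of the observations a Dirichlet process prior with a fixed finite base measure $\alpha$ on $\Omega$. This is the unbinned analogue of the Dirichlet histogram prior in \cite{CG2,WGdens}. A draw from the posterior $\Pi(\cdot|\DD_n)$ can be written as
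\begin{equation}\label{eq:post}
G=\frac{W_0G'+\sum_{i=1}^nW_i\delta_{\bX_i}}{W_0+\sum_{i=1}^nW_i}.
\end{equation}
Here $G'$ is a draw from the prior, $W_0$ is a gamma variable with shape $\alpha(\Omega)$, and $W_1,W_2,\ldots$ are standard exponential, all independent of each other and of the data. The \emph{projection-posterior} is the posterior law of $g^*=\iota G$.

\section{Pointwise limits and linear functionals}\label{sec:limits}

The limits involve two constants and a profile function. A \emph{weighted Poisson process} is a random measure $\eta=\sum_iW_i\delta_{\bm Z_i}$, where the $\bm Z_i$ form a Poisson process and the weights are independent of it. The weights will be either all equal to one or i.i.d.\ standard exponential.

Let $\eta$ have constant intensity $r$ on $\RR^d$, and put $\theta_{\bx}\eta=\eta(\cdot+\bx)$. A \emph{corrector with slope} $\bq\succ\bm0$ is a random field $\phi(\bx)=\Phi(\theta_{\bx}\eta)$ with two properties. The functional $\Phi$ is bounded and measurable and depends only on the restriction of its argument to a fixed bounded set; and $\phi(\bx)-\bq\cdot\bx$ is almost surely monotone. The \emph{gain} of $\phi$ is $\E\int_\Omega\phi\d(\eta-r\Leb)$. Let $\kappa$ and $\kappa^*$ be the suprema of the gains for $r=1$ and $\bq=\bm1$, with unit and exponential weights respectively. They depend only on $d$.

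\begin{lemma}\label{lem:kappa}
We have $0<\kappa<\frac d{d-1}e^{-1/d}\kappa\le\kappa^*<\infty$. For general $r$ and $\bq$, the suprema of the gains are $\kappa$ and $\kappa^*$ multiplied by $r^{1-1/d}(q_1\cdots q_d)^{1/d}$.
\end{lemma}

For locally finite measures $\lambda_1,\ldots,\lambda_d$, define the measure
\[
H(\lambda_1,\ldots,\lambda_d)=\Big(\prod_{k=1}^d\frac{\mathrm d\lambda_k}{\mathrm d\sigma}\Big)^{1/d}\sigma ,
\]
which does not depend on the dominating measure $\sigma$. Its total mass is Matusita's affinity \cite{Matusita}. If $u$ is monotone on a box, then $D_ku=-\partial_ku$ is a measure on the interior of the box. The precise form of the integral in \eqref{eq:gain} is
\[
\cA_\rho(u)=\int\rho^{1-1/d}\d H(D_1u,\ldots,D_du),
\]
and we write $\cA$ when $\rho=1$.

Fix $0\le s\le d-1$, put $m=d-s$, and split $\bx=(\bx',\bx'')\in\RR^s\times\RR^m$. For a monotone $f\in\LL_2((0,1)^m)$, let
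\[
J(f)=\tfrac12\|f\|_2^2-\cB(f),
\]
where $\cB(f)$ is the total mass of $H(D_1f,\ldots,D_mf,\Leb,\ldots,\Leb)$, with $s$ copies of $\Leb$. Thus $\cB=\cA$ for $s=0$. For $s\ge1$, $\cB(f)=\int\prod_{k\le m}|\partial_kf|^{1/d}$, with derivatives taken almost everywhere.

\begin{lemma}\label{lem:profile}
The functional $J$ has a unique monotone minimizer $\psi_{d,s}$, up to null sets, and $\psi_{d,s}\neq0$ on a set of positive measure. If $s\ge1$, then $\psi_{d,s}\ne0$ almost everywhere. If $s=d-1$, then
\[
\psi_{d,d-1}(y)=\frac{b_d}{\sqrt{2d-1}}\,F_{2d-1}^{-1}(1-y),\qquad
b_d=\Big\{\Big(2-\frac2d\Big)^d\mathrm{B}\Big(\frac12,d-\frac12\Big)\Big\}^{1/(2d-1)},
\]
where $F_{2d-1}$ is Student's distribution function with $2d-1$ degrees of freedom and $\mathrm B$ is the beta function.
\end{lemma}

\begin{assumption}\label{as:flat}
The density $g_0$ is bounded and monotone and depends only on its first $s$ coordinates, where $0\le s\le d-1$. It is differentiable at $\bx_0\in(0,1)^d$, with $\partial_kg_0(\bx_0)<0$ for $k\le s$.
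\end{assumption}

The assumption implies $g_0(\bx_0)>0$. For $s=0$ it says that $g_0$ is uniform.

\begin{theorem}\label{thm:point}
Let Assumption~\ref{as:flat} hold, and let $\bx_0''$ be a continuity point of $\psi_{d,s}$. Put
\[
\beta(\bx_0)=\Big(g_0(\bx_0)^{d-1}\prod_{k=1}^s|\partial_kg_0(\bx_0)|\Big)^{1/(d+s)}\psi_{d,s}(\bx_0'').
\]
Then
\[
n^{1/(d+s)}\big(\hat g_n(\bx_0)-g_0(\bx_0)\big)\to_{\P_0}\kappa^{d/(d+s)}\beta(\bx_0),
\]
and for every $\epsilon>0$,
\[
\E_0\Pi\Big(\big|n^{1/(d+s)}(g^*(\bx_0)-g_0(\bx_0))-(\kappa^*)^{d/(d+s)}\beta(\bx_0)\big|>\epsilon\,\Big|\,\DD_n\Big)\to0 .
\]
\end{theorem}

The condition on $\bx_0''$ holds almost everywhere, and everywhere when $s=d-1$. Thus both procedures produce a spurious trend in the coordinates on which $g_0$ does not depend, and the shape of the trend depends only on $d$ and $s$.

We next consider densities that decrease strictly in all coordinates.

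\begin{assumption}\label{as:regular}
The density $g_0$ is positive and continuously differentiable on $[0,1]^d$, and $\partial_kg_0<0$ there for all $k$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Let Assumption~\ref{as:regular} hold. For $h\in C^1([0,1]^d)$, put
\[
\ell(h)=\frac1d\int g_0^{1-1/d}\,|\partial_1g_0\cdots\partial_dg_0|^{1/d}\sum_{k=1}^d\frac{\partial_kh}{\partial_kg_0}.
\]
Then $n^{1/d}\int h(\hat g_n-g_0)\to_{\P_0}\kappa\,\ell(h)$, and for every $\epsilon>0$,
\[
\E_0\Pi\Big(\Big|n^{1/d}\int h(g^*-g_0)-\kappa^*\ell(h)\Big|>\epsilon\,\Big|\,\DD_n\Big)\to0 .
\]
\end{theorem}

For $h(\bx)=x_k$ we always have $\ell(h)<0$. The mean of the fitted density is therefore not $\sqrt n$-consistent for any density satisfying Assumption~\ref{as:regular}.

\section{Coverage of credible intervals and testing for uniformity}\label{sec:coverage}

For $\gamma\in(0,1)$, the equal-tailed $(1-\gamma)$-credible interval for a functional of the density joins its $\gamma/2$ and $1-\gamma/2$ quantiles under the projection-posterior.

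\begin{corollary}\label{cor:coverage}
Fix $\gamma\in(0,1)$. In each of the following cases, the probability that the equal-tailed credible interval contains the true value tends to zero, and so does the probability that it contains the MLE of the functional.
\begin{itemize}
\item[{\rm(i)}] The functional is $g(\bx_0)$, the conditions of Theorem~\ref{thm:point} hold, and $\psi_{d,s}(\bx_0'')\ne0$. This includes almost every $\bx_0''$ if $s\ge1$, and every $\bx_0''\ne1/2$ if $s=d-1$.
\item[{\rm(ii)}] The functional is $\int hg$, the conditions of Theorem~\ref{thm:linear} hold, and $\ell(h)\ne0$. This includes the mean of each coordinate.
\end{itemize}
\end{corollary}

The constant $\kappa$ also governs two natural test statistics. One is the log likelihood ratio for uniformity against monotone alternatives. The other is the one-sided Kolmogorov statistic over lower sets.

\begin{theorem}\label{thm:test}
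\begin{itemize}
\item[{\rm(i)}] If $g_0$ is uniform, then
\[
n^{2/d-1}\sum_{i=1}^n\log\hat g_n(\bX_i)\to_{\P_0}\tfrac12\kappa^2\|\psi_{d,0}\|_2^2\in(0,\infty).
\]
\item[{\rm(ii)}] If $g_0$ is continuous and positive on $[0,1]^d$, not necessarily monotone, then
\[
n^{1/d}\sup_{L\ {\rm lower}}\Big(\PP_n(L)-\int_Lg_0\Big)\to_{\P_0}\kappa\sup\{\cA_{g_0}(u):u\text{ monotone},\ 0\le u\le1\}\in(0,\infty).
\]
\end{itemize}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
For functions that are constant on cells, (i) is the usual characterization of isotonic regression \cite[Section 1.3]{RWD}. Each atom is the upper corner of its cell. Replacing a monotone $u$ by its cell averages therefore does not decrease $\mu(u)$, and it preserves monotonicity and $\int ug$. This proves (i).

For (ii), apply (i) to the identities $\mu(L\cap U)=\mu(L)-\mu(L\setminus U)=\mu(L\cup U^c)-\mu(U^c)$.

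For (iii), homogeneity is clear. Let $\mu\le\mu'$, $g'=\iota_B\mu'$ and $A=\{g>t\}\cap\{g'\le t\}$. By (ii), $\int_Ag\le\mu(A)\le\mu'(A)\le\int_Ag'$, so $|A|=0$. As $A$ is a finite union of boxes, it is empty. Thus $g\le g'$. For general $\mu,\mu'$, the $\LL_1$-bound follows by comparing both projections with $\iota_B(\mu\vee\mu')$, since $\iota_B$ preserves total mass.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
Put $a=(q_1\cdots q_d/r)^{1/d}$. The map $y_k=q_kx_k/a$ has Jacobian $r$ and produces a process of unit intensity. A field $\phi$ is a corrector with slope $\bq$ exactly when $\phi/a$ is a corrector with slope $\bm1$ in the new coordinates. The two gains differ by the factor $ar$, which proves the scaling statement.

Now take $r=1$ and $\bq=\bm1$. The field $\phi(\bx)=(1-\min_i\|\bx-\bm Z_i\|_1)_+$ is a corrector with gain $1-\E\phi(\bm0)>0$. So $\kappa>0$.

For any corrector $\phi$ and large $N$, the function $u(\bx)=\phi(N\bx)/N-\sum_kx_k$ belongs to $\cM_{d+1}$ on $\Omega$. Let $\xi$ be the process of Lemma~\ref{lem:disc} formed from the points $\bm Z_i/N$, with $\nu=N^d$. By stationarity, the gain equals $\E\xi(u)$, which that lemma bounds by a constant depending only on $d$. So $\kappa,\kappa^*<\infty$.

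Finally, with exponential weights, the atoms of weight greater than $\tau$ have intensity $e^{-\tau}$ and mean weight $1+\tau$, and they are independent of the other atoms. Correctors depending only on their locations give $\kappa^*\ge(1+\tau)e^{-\tau(1-1/d)}\kappa$. Take $\tau=1/(d-1)$, and note that $\log(d/(d-1))>1/d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
By Lemma~\ref{lem:aff}, $\cB$ is concave and weakly sequentially upper semicontinuous on the closed convex cone of monotone functions in $\LL_2$, and $\cB(f)\le C\|f\|_2^{m/d}$. Thus $J$ is coercive and strictly convex and has a unique minimizer $\psi$. Let $l(\by)=-\sum_ky_k$. Then $J(\epsilon l)<0=J(0)$ for small $\epsilon>0$, so $\psi$ is not zero.

Suppose that $s\ge1$ and $|\{\psi=0\}|>0$. This set has a null boundary, so it contains a nonempty open set. Hence $\cB(\psi+\epsilon l)\ge\cB(\psi)+c\epsilon^{m/d}$, whereas the quadratic term changes by $O(\epsilon)$. Since $m<d$, this contradicts minimality.

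Let $m=1$, and let $\psi$ now denote the function in the statement. It is square integrable and satisfies $\psi'=-1/w(\psi)$, where $w$ is the probability density determined by
\[
(1-1/d)\,w(z)^{-1/d}=(b_d^2+z^2)/2 .
\]
Put $V=w(\psi)^{1-1/d}/d=|\psi'|^{1/d-1}/d$. Then $V(0+)=V(1-)=0$, and differentiation gives $V'=\psi$. By concavity, $q^{1/d}\le(1-1/d)|\psi'|^{1/d}+Vq$ for all $q\ge0$. Together with \eqref{eq:parts}, this gives
\[
\cB(f)\le(1-1/d)\cB(\psi)+\int\psi f
\]
for every monotone $f\in\LL_2$, with equality at $f=\psi$. Therefore $J(f)-J(\psi)\ge\|f-\psi\|_2^2/2$.
\end{proof}

From now on we treat the two weight distributions together, and write $\kappa$ for the corresponding constant. The next theorem is the precise version of \eqref{eq:gain}.

\begin{theorem}\label{thm:hom}
Let $B$ be a box and $\rho$ a continuous positive function on its closure. Let $\eta_\nu$ be a weighted Poisson process on $B$ with intensity $\nu\rho_\nu$, where $\nu\to\infty$ and $\rho_\nu\to\rho$ uniformly. Put $\xi_\nu=\nu^{1/d-1}(\eta_\nu-\E\eta_\nu)$, and let $\epsilon>0$.
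\begin{itemize}
\item[{\rm(i)}] For each $u\in\cM_K$ there is $\delta>0$ such that, with probability tending to one, $\xi_\nu(v)\le\kappa\cA_\rho(u)+\epsilon$ for all $v\in\cM_K$ with $\|v-u\|_1<\delta$.
\item[{\rm(ii)}] If $u$ is $C^1$ with negative partial derivatives on the closure of $B$, there are a constant $C$ and random monotone functions $u_\nu$ such that, with probability tending to one, $\|u_\nu-u\|_\infty\le C\nu^{-1/d}$ and $\xi_\nu(u_\nu)\ge\kappa\cA_\rho(u)-\epsilon$.
\item[{\rm(iii)}] For each $v\in\cM_K$ there is $u$ as in {\rm(ii)} with $\|u\|_\infty<K$, $\|u-v\|_1<\epsilon$ and $\cA_\rho(u)>\cA_\rho(v)-\epsilon$.
\end{itemize}
\end{theorem}

The main step is the following lemma. Its proof turns an optimal lower set into a corrector by averaging over translations.

\begin{lemma}\label{lem:local}
Suppose that $\rho_\nu=r$ is constant. Let $\chi\ge0$ be smooth, with compact support in the interior of $B$. Then
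\[
\sup_{v\in\cM_K}\Big\{\xi_\nu(\chi v)-\kappa r^{1-1/d}\prod_{k=1}^d\Big(\int\chi\d D_kv\Big)^{1/d}\Big\}\le o_{\P}(1).
\]
\end{lemma}

\begin{proof}
Note that $\int\chi\d D_kv=\int v\,\partial_k\chi$. We have $v=-K+\int_{-K}^K\Ind_{\{v>t\}}\d t$ and $\xi_\nu(\chi)=o_{\P}(1)$. By H\"older's inequality in $t$, it suffices to treat indicators of lower sets.

Extend $\eta=\eta_\nu$ to a homogeneous process on $\RR^d$, and fix $\epsilon>0$. The grid approximation in the proof of Lemma~\ref{lem:disc} gives finitely many pairs $L^-\subset L^+$ of lower sets of $\RR^d$, with $|(L^+\setminus L^-)\cap B|\le\epsilon$, such that every lower set of $B$ lies between $L^-\cap B$ and $L^+\cap B$ for some pair. Fix a pair. Let $Y$ be the supremum of $\int_L\chi\d(\eta-\nu r\Leb)$ over lower sets $L^-\subset L\subset L^+$.

It is enough to consider unions of $L^-$ with orthants $\{\bx\preceq\bm Z_i\}$ at atoms in $L^+\cap B$. There are finitely many such sets, so there is a measurable maximizer $L(\eta)$ depending only on the restriction of $\eta$ to $B$. Define
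\[
f(\by;\eta)=\chi(\by)(\Ind_{L(\eta)}-\Ind_{L^-})(\by),\qquad
\phi(\bx)=\int_{\RR^d}f(\bx-\bz;\theta_{\bz}\eta)\d\bz .
\]
Then $\phi(\bx)=\Phi(\theta_{\bx}\eta)$, where $\Phi(\eta)=\int f(\by;\theta_{-\by}\eta)\d\by$ is bounded and depends on $\eta$ in a bounded set only. Since $L(\eta)$ is a lower set, for $t>0$ we have
\begin{align*}
f(\by+t\be_k;\eta)-f(\by;\eta)\le{}&|\chi(\by+t\be_k)-\chi(\by)|\,\Ind_{L^+\setminus L^-}(\by+t\be_k)\\
&+\chi(\by)\{\Ind_{L^-}(\by)-\Ind_{L^-}(\by+t\be_k)\}.
\end{align*}
The right side does not depend on $\eta$. For small $t$, its integral over $\by$ is at most $t\epsilon\|\partial_k\chi\|_\infty+t\int_{L^-}\partial_k\chi+O(t^2)$. Put
\[
q_k=\int_{L^-}\partial_k\chi+\epsilon(1+\|\partial_k\chi\|_\infty)>0 .
\]
Then $\phi(\bx+t\be_k)-\phi(\bx)\le tq_k$ for all $\bx$ and all small $t>0$, and hence for all $t>0$. So $\phi$ is a corrector with slope $\bq$.

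By stationarity and Fubini's theorem, its gain is
\[
\int\E\Big[\int\Ind_\Omega(\by+\bz)f(\by;\eta)\,(\eta-\nu r\Leb)(\mathrm d\by)\Big]\d\bz
=\E\int f(\cdot\,;\eta)\d(\eta-\nu r\Leb)=\E Y,
\]
because the term involving the nonrandom set $L^-$ has mean zero. Lemma~\ref{lem:kappa} now gives $\E Y\le\kappa(\nu r)^{1-1/d}\prod_kq_k^{1/d}$. By Lemma~\ref{lem:disc}(ii), $\nu^{1/d-1}(Y-\E Y)=o_{\P}(1)$. Also $q_k\le\int_L\partial_k\chi+C\epsilon$ for every $L$ between $L^-$ and $L^+$. Take the maximum over the finitely many pairs and let $\epsilon\downarrow0$, using the uniform continuity of the geometric mean on bounded sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
Fix $\tau>0$. On a sufficiently fine grid of boxes $Q$, there are constants $r_Q>0$ with $r_Q\le\rho_\nu\le r_Q+\tau$ on $Q$ for all large $\nu$. Split $\eta_\nu$ into independent processes, one with intensity $\nu r_Q$ on each $Q$ and one with intensity at most $\nu\tau$. By Lemma~\ref{lem:disc}, the second contributes at most $CK\tau^{1-1/d}+o_{\P}(1)$ in absolute value to $\xi_\nu(v)$, uniformly over $\cM_K$. As $\tau$ is arbitrary, we may work with the first process.

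(i) Fix a grid box $Q$. Let $\chi$ be a product of smooth unimodal functions of one variable with values in $[0,1]$, compactly supported in the interior of $Q$, and equal to one at distance greater than $\tau'$ from $\partial Q$. Then $\chi$ is a mixture of indicators of boxes $Q'\subset Q$, and each $Q\setminus Q'$ is a disjoint union of at most $2d$ boxes of volume $O(\tau')$. Lemma~\ref{lem:disc} gives
\[
\sup_{v\in\cM_K}|\xi_\nu((\Ind_Q-\chi)v)|\le CK(\tau')^{1-1/d}+o_{\P}(1).
\]

Write $H_u=H(D_1u,\ldots,D_du)$. By Lemma~\ref{lem:aff}(i), there are continuous $h_k$ with $\sum_kh_k=0$ and $d^{-1}\sum_k\int\chi e^{h_k}\d D_ku\le H_u(Q)+\tau'$. Decompose $\chi=\sum_l\chi_l$ into finitely many smooth nonnegative functions with small supports, and take $\bx_l$ in the support of $\chi_l$. The inequality of arithmetic and geometric means gives
\[
\sum_l\prod_k\Big(\int\chi_l\d D_ku\Big)^{1/d}\le\frac1d\sum_l\sum_ke^{h_k(\bx_l)}\int\chi_l\d D_ku\le H_u(Q)+2\tau',
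\]
provided the supports are small enough. The left side is an $\LL_1$-continuous function of $u\in\cM_K$. Apply Lemma~\ref{lem:local} to each $\chi_l$ and sum over $l$ and $Q$. Since $\sum_Qr_Q^{1-1/d}H_u(Q)\le\cA_\rho(u)$, choosing $\tau'$ and then $\delta$ small proves (i).

(ii) For each $Q$, choose $\bq_Q$ with $q_{Q,k}$ slightly smaller than $\inf_Q|\partial_ku|$. Choose a corrector $\phi_Q$ with slope $\bq_Q$ for the intensity $r_Q$, with nearly maximal gain $\Gamma_Q$. Let $\chi_Q$ be a cutoff as above. With $N=\nu^{1/d}$, define
\[
u_\nu(\bx)=u(\bx)+N^{-1}\sum_Q\chi_Q(\bx)\phi_Q(N\bx),
\]
where $\phi_Q$ is evaluated on the process dilated by $N$. For large $N$, the term indexed by $Q$ uses only the points in $Q$. Within $Q$,
\[
u_\nu(\bx+t\be_k)-u_\nu(\bx)\le t\big(-\inf_Q|\partial_ku|+q_{Q,k}+N^{-1}\|\partial_k\chi_Q\|_\infty\|\phi_Q\|_\infty\big)\le0
\]
for large $N$, and $u_\nu=u$ near the faces of the grid. Thus $u_\nu$ is monotone.

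The term indexed by $Q$ contributes to $\xi_\nu(u_\nu)$ a variable with mean $\Gamma_Q\int\chi_Q$. This variable is $\nu^{-1}$ times a sum over $O(\nu)$ unit cubes of terms with bounded second moments and finite range of dependence. Its variance is therefore $O(1/\nu)$. Since $\xi_\nu(u)=o_{\P}(1)$, we get $\xi_\nu(u_\nu)\to_{\P}\sum_Q\Gamma_Q\int\chi_Q$. By Lemma~\ref{lem:kappa}, a fine grid and suitable choices of $\bq_Q,\phi_Q,\chi_Q$ make this sum arbitrarily close to $\kappa\cA_\rho(u)$.

(iii) Extend $v$ to a monotone function on $\RR^d$ bounded by $K$, and convolve it with a smooth probability kernel $w$. By H\"older's inequality, $\prod_k|\partial_k(v*w)|^{1/d}\ge H_v*w$. Fatou's lemma gives $\liminf\cA_\rho(v*w)\ge\cA_\rho(v)$ as the support of $w$ shrinks to the origin. Multiply $v*w$ by a constant slightly less than one, and subtract a small positive multiple of $\sum_kx_k$.
\end{proof}

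\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\eta_n=\sum_{i\le M}W_i\delta_{\bX_i}$, where $M$ is an independent Poisson variable with mean $n$. The measure $\eta_n/n$ is within $O_{\P}(n^{-1/2})$ in total variation of $\PP_n$ for unit weights, and of \eqref{eq:post} for exponential weights. By Lemma~\ref{lem:proj}(iii), it suffices to prove convergence in probability for $g=\iota(\eta_n/n)$.

Put $N=n^{1/d}$, $R_n=N(g-g_0)$, $K=\max g_0$ and $\xi=N(\eta_n/n-g_0\Leb)$. Lemma~\ref{lem:proj}(i) says that
\begin{equation}\label{eq:kkt}
\xi(u)\le\int R_nu\quad\text{for bounded monotone }u,\qquad\xi([g]_K)=\int R_n[g]_K .
\end{equation}
Since $(g-g_0)([g]_K-g_0)\ge([g]_K-g_0)^2$, we obtain
\begin{equation}\label{eq:energy}
N\|[g]_K-g_0\|_2^2\le\xi([g]_K)-\int R_ng_0\le\xi([g]_K)-\xi(g_0)=O_{\P}(1),
\end{equation}
where the last step uses Lemma~\ref{lem:disc}. As $\int g\to_{\P}1$, it follows that $\|g-g_0\|_1\to_{\P}0$. The first inequality in \eqref{eq:energy} and Theorem~\ref{thm:hom}(i) give
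\[
\int R_ng_0\le\xi([g]_K)\le\kappa\cA_{g_0}(g_0)+o_{\P}(1).
\]

For small $|t|$, Theorem~\ref{thm:hom}(ii) applies to $u=g_0+th$. Insert the resulting $u_n$ in \eqref{eq:kkt}. Because $|\int R_n(u_n-u)|\le C\|g-g_0\|_1$ and $\epsilon$ is arbitrary, we get $\int R_nu\ge\kappa\cA_{g_0}(u)-o_{\P}(1)$. Subtraction yields
\[
t\int R_nh\ge\kappa\{\cA_{g_0}(g_0+th)-\cA_{g_0}(g_0)\}-o_{\P}(1).
\]
The function $t\mapsto\cA_{g_0}(g_0+th)$ has derivative $\ell(h)$ at zero. Divide by $t$, and let $t$ tend to zero from each side.
\end{proof}

The proof of Theorem~\ref{thm:point} needs three lemmas, stated under Assumption~\ref{as:flat}. We first rescale a Poisson version of the problem. Put $g_\circ=g_0(\bx_0)$, $a_k=|\partial_kg_0(\bx_0)|$ and
\[
\omega_n=\Big(\kappa^dg_\circ^{d-1}n^{-1}\prod_{k\le s}a_k\Big)^{1/(d+s)},\qquad
\nu=\frac{ng_\circ\omega_n^s}{\prod_{k\le s}a_k}=\Big(\frac{\kappa g_\circ}{\omega_n}\Big)^d .
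\]
Let $\eta$ be a weighted Poisson process with intensity $n'g_0$, where $n'/n=1+o(\omega_n)$. Use the coordinates $y_k=a_k(x_k-x_{0,k})/\omega_n$ for $k\le s$ and $\by''=\bx''$. The rescaled domains increase to $\RR^s\times(0,1]^m$. As functions of $\by$, define
\[
u_n=\frac{\iota(\eta/n)-g_\circ}{\omega_n},\qquad p_n=\frac{(n'/n)g_0-g_\circ}{\omega_n},\qquad p(\by)=-\sum_{k\le s}y_k .
\]
Then $p_n\to p$ uniformly on bounded sets. In the new coordinates, $\eta$ has intensity $\nu\rho_\nu$, where $\rho_\nu$ is uniformly bounded and tends to one uniformly on bounded sets. Let $\xi=\nu^{1/d-1}(\eta-\E\eta)$. Parts (i) and (ii) of Lemma~\ref{lem:proj} hold with $g$ replaced by $u_n$ and $\mu$ replaced by
\[
\sigma_n=\frac{g_\circ}{\omega_n}\Big(\frac\eta\nu-\Leb\Big)=p_n\Leb+\kappa^{-1}\xi .
\]
For a fixed box $B\subset\RR^s\times(0,1]^m$, let $u_{n,B}$ be the rescaled projection computed on $B$ from the atoms in $B$. The same statements hold on $B$ for $u_{n,B}$ and $\sigma_n$.

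\begin{lemma}\label{lem:tight}
For each $\by''\in(0,1)^m$,
\[
\lim_{t\to\infty}\sup_{\by'\in\RR^s}\limsup_{n\to\infty}\P(|u_n(\by)-p(\by)|>t)=0 .
\]
\end{lemma}

\begin{proof}
Let $\bb=(\by'-\bm1,\bm0)$, and let $U$ be the set of $\bz\succ\bb$ in the rescaled domain. We claim that, for large $n$,
\begin{equation}\label{eq:drift}
p_n(\bz)\le p(\bb)+1-c\|\bz'-\bb'\|_1\quad\text{on }U,
\end{equation}
with $c>0$ independent of $\by$. Put $r=\|\bz'-\bb'\|_1$, so that $p(\bz)=p(\bb)-r$. For $r\le\|\bb'\|_1$, use the uniform convergence of $p_n$ on bounded sets. By differentiability, there is $r_0>0$ such that $|p_n-p|\le\|\bz'\|_1/4+o(1)$ for $\|\bz'\|_1\le2r_0/\omega_n$. This gives \eqref{eq:drift} with $c=1/2$ for $\|\bb'\|_1\le r\le r_0/\omega_n$. For larger $r$, use the monotonicity of $p_n$ along the segment from $\bb'$ to $\bz'$ and the bound $r\le C/\omega_n$.

Suppose that $u_n(\by)\ge p(\bb)+2+t$, where $t\ge1$, and put $L=\{u_n\ge u_n(\by)\}$. The set $L\cap U$ contains the box between $\bb$ and $\by$. Lemma~\ref{lem:proj}(ii) and \eqref{eq:drift} give
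\begin{equation}\label{eq:excess}
\prod_{k>s}y_k\le|L\cap U|\le\kappa^{-1}\xi(L\cap U)-\int_{L\cap U}(t+c\|\bz'-\bb'\|_1)\d\bz .
\end{equation}

Cover $U$ by the disjoint boxes $Q_{\bk}=\bb+\prod_i(2^{k_i-1},2^{k_i}]$, where $\bk\in\mathbb Z^d$ and $k_i\le0$ for $i>s$. If $L$ meets $Q_{\bk}$, then $L\cap U$ contains $Q_{\bk-\bm1}$, whose volume is $2^{-d}|Q_{\bk}|$. Put $j(\bk)=\max(0,k_1,\ldots,k_d)$. In the notation of Lemma~\ref{lem:disc}, the right side of \eqref{eq:excess} is therefore at most
\begin{equation}\label{eq:dyadic}
\kappa^{-1}\sum_{\bk}\big(\Delta(Q_{\bk})-c(t+2^{j(\bk)})|Q_{\bk}|\big)_+ .
\end{equation}
Summing geometric series gives $\sum_{j(\bk)=j}|Q_{\bk}|^{1/(4d)}\le C2^{j/4}$. By Lemma~\ref{lem:disc}(iii), the mean of \eqref{eq:dyadic} is at most $C\sum_{j\ge0}2^{j/4}(t+2^j)^{-3/4}$, which tends to zero as $t\to\infty$. Since $p(\bb)=p(\by)+s$, Markov's inequality bounds the upper tail.

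For the lower tail, take $\bb=(\by'+\bm1,\bm1)$ and intersect the lower set $\{\bz\preceq\bb\}$ with the upper set $\{u_n\le u_n(\by)\}$. The same argument applies with reversed inequalities and reflected boxes.
\end{proof}

\begin{lemma}\label{lem:box}
For a fixed box $B\subset\RR^s\times(0,1]^m$, the functional $\cE(v)=\int_B(v^2/2-pv)-\cA(v)$ has a unique monotone minimizer $v_B\in\LL_2(B)$. Moreover, $u_{n,B}\to v_B$ in measure, in probability.
\end{lemma}

\begin{proof}
Existence and uniqueness follow as in Lemma~\ref{lem:profile}. In the same way, $\cE$ has a unique minimizer $v^K$ over $\cM_K$. Concavity of $\cA$ gives
\begin{equation}\label{eq:strong}
\cE(v)-\cE(v^K)\ge\tfrac12\|v-v^K\|_2^2,\qquad v\in\cM_K,
\end{equation}
and the analogous inequality for $v_B$.

Put $\cE_n(v)=\int_Bv^2/2-\sigma_n(v\Ind_B)$. By Lemma~\ref{lem:proj}(i), $\cE_n(v)\ge\int_B(v^2/2-vu_{n,B})$ on $\cM_K$, with equality at $v=[u_{n,B}]_K$. This function minimizes the last integrand pointwise over $[-K,K]$, so it minimizes $\cE_n$ over $\cM_K$.

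Parts (ii) and (iii) of Theorem~\ref{thm:hom} give $\min_{\cM_K}\cE_n\le\cE(v^K)+o_{\P}(1)$. By part (i), each $v\in\cM_K$ has an $\LL_1$-neighborhood on which $\cE_n\ge\cE(v)-\epsilon^2/4$ with probability tending to one. Cover the compact set $\{v\in\cM_K:\|v-v^K\|_2\ge\epsilon\}$ by finitely many such neighborhoods. Then \eqref{eq:strong} shows that $\|[u_{n,B}]_K-v^K\|_2\to_{\P}0$.

On each compact subset of the interior of $B$, we have $[v_B]_K=v_B$ for large $K$. Hence $\limsup_K\cE(v^K)\le\limsup_K\cE([v_B]_K)\le\cE(v_B)$, and so $v^K\to v_B$ in $\LL_2$. Letting $K\to\infty$ completes the proof.
\end{proof}

For a box $S\subset(0,1]^m$, let $\Lambda_S$ be the coordinatewise increasing affine map from $S$ onto $(0,1]^m$, and put $\psi_S=|S|^{-1/(d+s)}\psi_{d,s}\circ\Lambda_S$. A change of variables shows that $\psi_S$ minimizes the analogue of $J$ on $S$.

\begin{lemma}\label{lem:large}
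Let $B_T=(0,T]^s\times S$ and $f_T(\bz',\by'')=(v_{B_T}-p)(T\bz',\by'')$. As $T\to\infty$, $f_T$ converges in $\LL_2((0,1)^s\times S)$ to the function $\psi_S(\by'')$.
\end{lemma}

\begin{proof}
There is nothing to prove for $s=0$. Let $s\ge1$, and let $J,\cB$ denote the functionals on $S$. After rescaling and dividing by $T^s$, we find that $f_T$ minimizes $\|f\|_2^2/2-\cB_T(f)$ subject to the monotonicity of $Tp+f$. Here $\cB_T(f)$ is the total mass of
\[
H(\Leb-T^{-1}\partial_1f,\ldots,\Leb-T^{-1}\partial_sf,D_{s+1}f,\ldots,D_df).
\]
The choice $f=\psi_S$ shows that the minimum is at most $J(\psi_S)$.

By Lemma~\ref{lem:aff}(ii), the weighted masses of these $d$ measures are at most $C(1+\|f\|_2)$ for $T\ge1$, and hence so is $\cB_T(f)$. Thus $f_T$ is bounded in $\LL_2$. Take a subsequence converging weakly to some $f$, and put $\bar f=\int f\d\bz'$, which is monotone. The first $s$ measures converge vaguely to $\Leb$, and the others converge to $D_kf$. Lemma~\ref{lem:aff}(iii), followed by the statement on marginals in Lemma~\ref{lem:aff}(i), gives $\limsup\cB_T(f_T)\le\cB(\bar f)$. Consequently
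\[
J(\psi_S)\ge J(\bar f)+\tfrac12\big(\limsup\|f_T\|_2^2-\|\bar f\|_2^2\big).
\]
Since $\liminf\|f_T\|_2\ge\|f\|_2\ge\|\bar f\|_2$, we conclude that $f=\bar f=\psi_S$ and that the norms converge. This gives strong convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
We first show that
\begin{equation}\label{eq:poissonlimit}
u_n(\by)\to_{\P}p(\by)+\psi_{d,s}(\by'')
\end{equation}
for all $\by'\in\RR^s$ and all continuity points $\by''\in(0,1)^m$. Fix $t>p(\by)+\psi_{d,s}(\by'')$. Choose $\epsilon,\delta>0$ so small that, for $S=(\delta,1]^m$, we have $\psi_S<t-p(\by)-3\epsilon$ on a neighborhood of $\by''$ contained in $S$.

By Lemma~\ref{lem:large}, for all large $T$ there is a set of positive measure of points $\bz\in B_T$ such that
\[
\|\bz'\|_1<T/2,\qquad\bz''\prec\by'',\qquad v_{B_T}(\bz)\le p(\bz)+t-p(\by)-2\epsilon .
\]
Restrict $\bz'$ to a small cube that retains positive measure of this set, and let $\bm w$ be the upper corner of that cube. We may arrange that $\|\bm w-\bz'\|_1\le\epsilon$ on it. Put
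\[
\bb=(\by'-\bm w,\delta\bm1),\qquad B=(\bb'+(0,T]^s)\times S .
\]
Since $p$ is linear, $v_B$ is the translate of $v_{B_T}$ plus $p(\bb)$. Thus $\by\in B$, and $v_B\le t-\epsilon$ on a set of positive measure of points below $\by$. Lemma~\ref{lem:box} and monotonicity give
\begin{equation}\label{eq:boxupper}
\P(u_{n,B}(\by)\le t)\to1 .
\end{equation}

We now compare $u_n$ with $u_{n,B}$. Let $F_n$ be the event that $u_n(\bb+T\be_k)\le t$ for all $k\le s$. We have $p(\bb+T\be_k)\le p(\by)-T/2+\epsilon$, so Lemma~\ref{lem:tight} shows that $\limsup_n\P(F_n^c)\to0$ as $T\to\infty$. Put $U=\{\bz\succ\bb\}$, $L=\{u_n>t\}$ and $L'=\{\bz\in B:u_{n,B}(\bz)>t\}$. On $F_n$ we have $L\cap U\subset B$, and therefore
\[
A:=L\cap(U\setminus L')=(L\cap B)\cap\{u_{n,B}\le t\}.
\]
The set $U\setminus L'$ is an upper set. Applying Lemma~\ref{lem:proj}(ii) to each description of $A$ gives
\[
\int_Au_n\le\sigma_n(A)\le\int_Au_{n,B}.
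\]
As $u_n>t\ge u_{n,B}$ on $A$, and $A$ is a finite union of boxes, $A$ is empty. Thus, on $F_n$, $u_{n,B}(\by)\le t$ implies $u_n(\by)\le t$. Using \eqref{eq:boxupper} and letting $T\to\infty$, we get $\P(u_n(\by)>t)\to0$.

The lower bound is obtained by reversing the order. For $t<p(\by)+\psi_{d,s}(\by'')$, take $S=(0,1-\delta]^m$ and points with $\|T\bm1-\bz'\|_1<T/2$ and $\bz''\succ\by''$. These give a translate $B$ of $B_T$ with $\P(u_{n,B}(\by)\ge t)\to1$. Let $\bb$ be its upper corner. On the event that $u_n(\bb-T\be_k)\ge t$ for all $k\le s$, the set $\{u_n<t\}\cap\{\bz\preceq\bb\}$ lies in $B$. Lemma~\ref{lem:proj}(ii) then shows that it lies in $\{u_{n,B}<t\}$, and Lemma~\ref{lem:tight} applies as before. This proves \eqref{eq:poissonlimit}.

It remains to remove the Poissonization and include the prior. Put $\mu_n=n^{-1}\sum_{i\le n}W_i\delta_{\bX_i}$. With probability tending to one, $n\mu_n$ lies between two weighted Poisson processes with intensities $(n\pm n^{3/5})g_0$. Since $n^{-2/5}=o(\omega_n)$, Lemma~\ref{lem:proj}(iii) shows that \eqref{eq:poissonlimit} holds for the rescaled version of $\iota\mu_n$. With unit weights and $\by=(\bm0,\bx_0'')$, this is the assertion about $\hat g_n$.

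With exponential weights, \eqref{eq:post} gives $g^*=(1+O_{\P}(n^{-1/2}))\,\iota(\mu_n+W_0G'/n)$. Adding $W_0G'/n$ changes the rescaled projection by $O_{\P}(n^{-1}\omega_n^{-s-1})=o_{\P}(1)$ in $\LL_1$. Local convergence in measure is therefore preserved, and by monotonicity so is convergence at continuity points. The prefactor is negligible because $n^{-1/2}=o(\omega_n)$. We obtain convergence under the joint law of the data and the posterior draw, which is the assertion about $g^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coverage}]
Center the functional at its true value and scale it as in Theorem~\ref{thm:point} or Theorem~\ref{thm:linear}. Its posterior distribution converges in probability to a point mass, so both endpoints of the interval converge to the location of that mass. This location is nonzero. It differs from the limit for the MLE because $\kappa^*>\kappa$.
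\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(i) Put $N=n^{1/d}$, $u_n=N(\hat g_n-1)$ and $\xi=N(\PP_n-\Leb)$. By Lemma~\ref{lem:proj}(i), the statistic equals
\[
N^2\int(\hat g_n\log\hat g_n-\hat g_n+1)=\int h_N(u_n),\qquad h_N(z)=\int_0^z(z-t)\frac N{N+t}\d t .
\]
Theorem~\ref{thm:point} with $s=0$ gives $\int h_N([u_n]_{2K})\to_{\P_0}\|[\kappa\psi_{d,0}]_{2K}\|_2^2/2$ for each $K$. It remains to control the tails.

For $L=\{u_n>t\}$, we have $\int(u_n-t)_+=\xi(L)-t|L|$. The dyadic decomposition used for \eqref{eq:dyadic}, with $\bb=\bm0$, bounds this by $\sum_{\bk\preceq\bm0}(\Delta(Q_{\bk})-2^{-d}t|Q_{\bk}|)_+$. The reflected decomposition applies to $-u_n$. Lemma~\ref{lem:disc}(iii) thus gives
\[
\E_0\int(|u_n|-t)_+\le C(t^{5/4-d}+N^{2-d}t^{-3/4}).
\]
For $N\ge K\ge1$, $z\ge-N$ and $|z|\ge2K$, we have
\[
h_N(z)\le C\int_K^\infty(|z|-t)_+\frac N{N+t}\d t .
\]
For positive $z$, this follows by comparing the integrals over $[0,K]$ and $[K,3K/2]$. For negative $z$, it follows from $h_N(z)\le z^2$. Hence
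\[
\E_0\int_{\{|u_n|\ge2K\}}h_N(u_n)\le C(K^{-3/4}+N^{9/4-d}).
\]
Let $n\to\infty$ and then $K\to\infty$.

(ii) Poissonization changes the statistic by $O_{\P}(n^{1/d-1/2})$. By integration over level sets, the supremum over lower sets equals the supremum over monotone $u$ with $0\le u\le1$. Adding a constant to $u$ leaves $\cA_{g_0}(u)$ unchanged and changes $\xi_n(u)$ by $o_{\P}(1)$. The limit now follows from Theorem~\ref{thm:hom} and the compactness of $\cM_{1/2}$. It is finite because each $D_ku$ has mass at most one, and a linear choice of $u$ shows that it is positive.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:aux}

Part (i) of the first lemma is a standard chaining bound, included for completeness.

\begin{lemma}\label{lem:disc}
Let $\eta$ be a weighted Poisson process with intensity at most $a\nu$, or the counting measure of $\nu$ i.i.d.\ points with density at most $a$. Put $\xi=\nu^{1/d-1}(\eta-\E\eta)$. For a box $Q$, let $\Delta(Q)$ be the supremum of $|\xi(A\cap Q)|$ over all lower and upper sets $A$.
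\begin{itemize}
\item[{\rm(i)}] $\E\Delta(Q)\le C_d(a|Q|)^{1-1/d}$, and $|\xi(v\Ind_Q)|\le3K\Delta(Q)$ for $v\in\cM_K$.
\item[{\rm(ii)}] A measurable supremum of $\xi(f)$ over a nonrandom class of functions with $|f|\le K\Ind_Q$ has variance at most $4K^2a|Q|\nu^{2/d-1}$.
\item[{\rm(iii)}] For $t>0$, with $C$ depending only on $a$ and $d$,
\[
\E(\Delta(Q)-t|Q|)_+\le C|Q|^{1/(4d)}t^{1/4}(t^{1-d}+\nu^{2/d-1}t^{-1}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The second assertion follows by integration over level sets. For the first, it suffices to treat lower sets. Put $\Lambda=a\nu|Q|$ and $\zeta=\eta-\E\eta$. We must show that $\E\sup_L|\zeta(L\cap Q)|\le C\Lambda^{1-1/d}$. If $\Lambda\le1$, the bound $2\Lambda$ suffices.

Otherwise, divide $Q$ into $2^{jd}$ congruent cells. Let $L_j$ and $L^j$ be the unions of the cells contained in $L$ and of those meeting $L$. Each of these sets has at most $4^{2^{j(d-1)}}$ possible values, because each of its $2^{j(d-2)}$ planar sections is described by a lattice path with $2^{j+1}$ steps. Every chain of cells in the direction $\bm1$ contains at most one cell of $L^j\setminus L_j$. Hence $|L^j\setminus L_j|\le d2^{-j}|Q|$.

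For $|\lambda|\le1/2$, we have $\log\E e^{\lambda\zeta(A)}\le2\lambda^2a\nu|A|$. The maximal inequality for finitely many such variables gives
\[
\E\sup_L\{|\zeta(L_{j+1}\setminus L_j)|+|\zeta(L^j\setminus L_j)|\}\le C\big(\Lambda^{1/2}2^{j(d-2)/2}+2^{j(d-1)}\big).
\]
Choose $j_0\ge0$ with $2^{j_0}\le\Lambda^{1/d}<2^{j_0+1}$. As $d\ge3$, these bounds sum over $j\le j_0$ to at most $C\Lambda^{1-1/d}$. Also $\E\sup_L|\zeta(L_0)|\le C\Lambda^{1/2}$. The remainder satisfies
\[
|\zeta((L\cap Q)\setminus L_{j_0})|\le|\zeta(L^{j_0}\setminus L_{j_0})|+d2^{-j_0}\Lambda .
\]
This proves (i).

(ii) The Poisson Poincar\'e inequality \cite[Theorem 18.7]{LP} bounds a variance by the expected squared effect of adding one atom, integrated against the intensity measure. An atom of weight $w$ in $Q$ changes the supremum by at most $Kw\nu^{1/d-1}$, and $\E W_1^2\le2$. In the i.i.d.\ case, use the Efron--Stein inequality in the same way.

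(iii) If $t|Q|\le2C_d(a|Q|)^{1-1/d}$, then $t^d|Q|\le C$, and
\[
\E\Delta(Q)\le Ct^{1-d}(t^d|Q|)^{1-1/d}\le Ct^{1-d}(t^d|Q|)^{1/(4d)} .
\]
Otherwise $t^d|Q|\ge c$ and $\E\Delta(Q)\le t|Q|/2$. By (ii),
\[
\E(\Delta(Q)-t|Q|)_+\le\frac{\mathrm{Var}\,\Delta(Q)}{2t|Q|}\le C\nu^{2/d-1}t^{-1}(t^d|Q|)^{1/(4d)} .\qedhere
\]
\end{proof}

The next lemma transfers to any box by an affine change of variables.

\begin{lemma}\label{lem:aff}
Let $O=(0,1)^l$ with $1\le l\le d$, and let $\bm\lambda=(\lambda_1,\ldots,\lambda_d)$ be locally finite measures on $O$. Put $\pi(\bx)=\prod_{k\le l}x_k(1-x_k)$. Define $V_k=x_k(1-x_k)\pi^{-2/5}$ for $k\le l$, and $V_k=\pi^{-2/5}$ for $l<k\le d$.
\begin{itemize}
\item[{\rm(i)}] For continuous $\chi\ge0$ with compact support in $O$,
\[
\int\chi\d H(\bm\lambda)=\inf\Big\{\frac1d\sum_k\int\chi e^{h_k}\d\lambda_k:\ h_k\text{ continuous},\ \sum_kh_k=0\Big\}.
\]
The total mass $H(\bm\lambda)(O)$ is concave in $\bm\lambda$. It does not decrease when all $\lambda_k$ are replaced by their marginals on a subset of the coordinates, provided these are locally finite.
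\item[{\rm(ii)}] Each $V_k$ is integrable. If $k\le l$ and $u\in\LL_2(O)$ is nonincreasing in $x_k$, then $\int V_k\d D_ku=\int u\,\partial_kV_k\le C\|u\|_2$.
\item[{\rm(iii)}] $H(\bm\lambda)(O)\le\prod_k(\int V_k\d\lambda_k)^{1/d}$. If $\bm\lambda^{(n)}\to\bm\lambda$ vaguely and the weighted masses $\int V_k\d\lambda_k^{(n)}$ are bounded, then $\limsup_nH(\bm\lambda^{(n)})(O)\le H(\bm\lambda)(O)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) One direction is the inequality of arithmetic and geometric means. For the other, let $\sigma=\sum_k\lambda_k$, $f_k=\mathrm d\lambda_k/\mathrm d\sigma$ and $h_k=d^{-1}\sum_j\log(f_j+\epsilon)-\log(f_k+\epsilon)$. Then $d^{-1}\sum_ke^{h_k}f_k\le\prod_j(f_j+\epsilon)^{1/d}$. Approximate $h_1,\ldots,h_{d-1}$ boundedly and $\sigma$-almost everywhere by continuous functions, and let $\epsilon\downarrow0$. Concavity follows from that of the geometric mean. The statement on marginals is the conditional H\"older inequality.

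(ii) Let $V\ge0$ be absolutely continuous on $[0,1]$, with $V(0)=V(1)=0$ and $V'\in\LL_2$. For a nonincreasing $f\in\LL_2$,
\begin{equation}\label{eq:parts}
\int V\d D_1f=\int V'f .
\end{equation}
This is integration by parts for bounded $f$, and it follows in general by truncation. Apply \eqref{eq:parts} on lines parallel to $\be_k$, noting that $|\partial_kV_k|\le\pi^{-2/5}\in\LL_2(O)$.

(iii) We have $\prod_kV_k=\pi^{1-2d/5}$. H\"older's inequality gives
\[
H(\bm\lambda)(A)\le\sup_A\pi^{2/5-1/d}\prod_k\Big(\int V_k\d\lambda_k\Big)^{1/d}
\]
for Borel $A\subset O$. Since $2/5>1/d$, this proves the first assertion. It also shows that the masses of $H(\bm\lambda^{(n)})$ outside a large compact set are uniformly small. By (i), $\int\chi\d H(\bm\lambda)$ is an infimum of vaguely continuous functions of $\bm\lambda$, and so it is upper semicontinuous. The second assertion follows.
\end{proof}

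\end{document}
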